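# The precision limit of locally trained fuzzy rules in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive fuzzy learning (SAFL) system of Gu and Shen activates some of its first-order rules for each input and trains each of them on its own error. This paper determines how precise such a scheme can be when the input dimension $L$ is large. Inputs are uniform on the unit sphere, the $N$ antecedents are arbitrary but fixed, and the long-run excess squared error is averaged over orientations of the target. If $N^{-2/L}\to D\in(0,1]$ as $L\to\infty$, the least relative error on spherical harmonics of degree $j$ tends to $\Pr\{\mathrm{Bin}(j,D)\ge2\}^2$. In particular, subexponentially many rules do no better than linear regression. SAFL's inference scheme approaches this optimum if its prototypes are a fixed random sample and its squared radius is reduced by a factor of order $L$. With one activated rule, the optimum is the same probability without the square. For $D<1$ and $j\ge2$, every fixed number $s$ of activated rules is strictly suboptimal, but $s$ rules come within $1/(4s)$. With its recommended parameters, the evolving SAFL system is asymptotically no better than linear regression on such streams of subexponential length.

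**Keywords:** Evolving fuzzy system; Local learning; Rule selection; High dimension; Lower bound

## 1. Introduction

Evolving fuzzy systems predict streaming data by blending simple local models. Many use the local learning scheme of Angelov and Filev [1], in which every rule solves its own weighted least-squares problem. Rules can then be added, removed and interpreted separately. The resulting loss of precision, relative to fitting all rules jointly, has long been recognised [18].

SAFL [12] combines local learning with rule selection: only the strongest rules, carrying a share $\gamma_0$ of the total firing strength, are used and updated. Building on [16], its authors bound the average prediction error by a multiple of the squared approximation error of the rules. They report that selection improves both speed and precision, and they identify the cost of recursive least squares (RLS) as an obstacle on high-dimensional data. Their analysis does not say how small the error can be made, or how this depends on the numbers of stored and activated rules.

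Several lines of work bear on this question. In fixed dimension, blending neighbouring local linear fits can cancel their leading bias [6,13]. In high dimension, lower bounds are known for local kernel machines [4], and for kernel and random-feature models of polynomial size [11]. Cui, Wu and Xu [7] study the saturation of Gaussian firing strengths. Boix-Adsera and Rigollet [5] separate mixtures of experts with different numbers of active experts. Closest in setting, Zavatone-Veth and Pehlevan [19] analyse one particular estimator, the Nadaraya–Watson smoother, on exponentially many spherical samples. None of these works gives the optimal error over all antecedents of a locally trained first-order system.

For uniform spherical inputs and $L\to\infty$, the main contributions of this paper are:

1. A lower bound on the orientation-averaged error, valid for every fixed set of antecedents and every square-integrable target (Theorem 1).
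2. A matching construction from sampled prototypes, Gaussian firing strengths and SAFL's selection rule (Theorem 2).
3. Bounds for $s$ activated rules, which coincide for $s=1$ and as $s\to\infty$ (Theorem 3).
4. A proof that SAFL, with its recommended parameters, does not asymptotically improve on linear regression within subexponentially many samples (Theorem 4).

The main difficulty is that an antecedent may have any shape. A rule concentrated on $L+1$ small clusters, for example, fits every smooth function almost exactly. Lemma 2 shows that such devices cannot change the exponential rate.

Section 2 states the problem. Section 3 proves the lower bound, and Section 4 gives the constructions. Section 5 returns to SAFL, and Section 6 concludes.

## 2. Problem Statement

### 2.1. Local learning

Let $L\ge8$, and let $\omega$ be the uniform probability measure on the unit sphere $S\subset\mathbb R^L$. The inputs $x_k$ are independent with law $\omega$. The outputs are $y_k=f(x_k)+\zeta_k$, where $f\in L^2(\omega)$ and the noise terms are i.i.d., independent of the inputs, with mean zero and variance $v$. Euclidean norms are written $|\cdot|$. The norm and inner product of $L^2(\omega)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

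A *gate* is a measurable map $\lambda=(\lambda_1,\dots,\lambda_N)$ on $S$ with $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. It lists the normalised firing strengths after selection. Rule $n$ is *activated* by $x$ if $\lambda_n(x)>0$. With $\bar x=(1,x^T)^T$, the system predicts $\hat y=\sum_n\lambda_n(x)\bar x^Ta_n$.

For a fixed gate, the RLS updates of [12, Eqns. (21)–(22)] yield

$$a_{n,k}=\Big(\Omega_0^{-1}\mathrm I+\sum_{i\le k}\lambda_n(x_i)\bar x_i\bar x_i^T\Big)^{-1}\Big(\Omega_0^{-1}a_{n,0}+\sum_{i\le k}\lambda_n(x_i)\bar x_iy_i\Big),$$

where $\Omega_0>0$ is the initial covariance scale. Rules with $\int\lambda_n\,d\omega=0$ play no role. For the others, let $\Pi_nf$ be the affine function $\ell$ minimising $\int\lambda_n(f-\ell)^2d\omega$. It is unique because hyperplanes have $\omega$-measure zero. Put

$$Pf=\sum_n\lambda_n\Pi_nf .$$

By the strong law of large numbers, $\bar x^Ta_{n,k}\to\Pi_nf(x)$ uniformly on $S$, and therefore

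$$\lim_{k\to\infty}\frac1k\sum_{i\le k}(y_i-\hat y_i)^2=v+\|f-Pf\|^2\quad\text{almost surely}.\tag{1}$$

The left side is the quantity bounded in the stability theorem of [12].

SAFL builds its antecedents from the inputs alone, so they cannot be aligned with the target. The error measure is accordingly

$$\mathcal E(\lambda,f)=\int\|f\circ O-P(f\circ O)\|^2\,dO,$$

where $dO$ is the Haar probability measure on the orthogonal group. If the gate is random with a rotation-invariant law, then $\mathbb E\,\mathcal E(\lambda,f)=\mathbb E\|f-Pf\|^2$ for each individual $f$.

### 2.2. Harmonic decomposition

Write $f=\sum_jf_j$, where $f_j$ lies in the space of spherical harmonics of degree $j$. That space has dimension $d_j$, and $d_j\ge d_2=(L+2)(L-1)/2$ for $j\ge2$. The excess error of linear regression is $\sum_{j\ge2}\|f_j\|^2$.

Let $\Phi_j:S\to\mathbb R^{d_j}$ list an orthonormal basis of this space, divided by $\sqrt{d_j}$. The addition formula and Laplace's integral formula [2] state that

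$$\Phi_j(x)\cdot\Phi_j(x')=G_j(x\cdot x'),\qquad G_j(t)=\mathbb E\big(t+\mathrm i\xi\sqrt{1-t^2}\big)^j,\tag{2}$$

where $\xi\in[-1,1]$ has density proportional to $(1-\xi^2)^{(L-4)/2}$. In particular, $|G_j|\le G_j(1)=1$.

For a vector-valued $F$, apply $\Pi_n$ and $P$ coordinatewise and define

$$e(F)=\|F-PF\|^2,\qquad h(F)=\sum_n\int\lambda_n|F-\Pi_nF|^2d\omega .$$

The normal equations give $h(F)=\langle F,F-PF\rangle$, and convexity gives $e(F)\le h(F)\le\|F\|^2$. Write $e_j=e(\Phi_j)$ and $h_j=h(\Phi_j)$. By the Cauchy–Schwarz inequality,

$$h_j^2\le e_j\le h_j\le1.\tag{3}$$

By Schur's lemma, a bounded rotation-invariant quadratic form on $L^2(\omega)$ is a weighted sum of the $\|f_j\|^2$. Each weight is the average of the form over an orthonormal basis of degree $j$. Since $P$ reproduces affine functions,

$$\mathcal E(\lambda,f)=\sum_{j\ge2}e_j\|f_j\|^2.\tag{4}$$

For a unit vector $p$, the variable $x\cdot p$ has density $e^{o(L)}(1-\tau^2)^{(L-3)/2}$, and

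$$\omega\{x\cdot p\ge\tau\}\le\tfrac12(1-\tau^2)^{(L-1)/2}\qquad(0\le\tau\le1).\tag{5}$$

Eqn. (5) follows by substituting $\sin\varphi=\sqrt{1-\tau^2}\sin\psi$ in $\int_0^{\arccos\tau}\sin^{L-2}\varphi\,d\varphi$.

For $j\ge2$ and $0\le\rho<1$, define

$$b_j(\rho)=1-\rho^j-j\rho^{j-1}(1-\rho)=\Pr\{\mathrm{Bin}(j,1-\rho)\ge2\}.$$

This increases to $1$ as $j\to\infty$. Moreover,

$$0\le-b_j'(\rho)=j(j-1)\rho^{j-2}(1-\rho)\le2/(1-\rho).\tag{6}$$

Finally, define the *selectivity* of a gate as

$$Q(\lambda)=\sum_n\sup_x\lambda_n(x)\le N .$$

If each input activates $N^*$ rules with equal weights, then $Q\le N/N^*$. Table 1 collects the notation.

**Table 1.** Key notation.

| Notation | Meaning |
|---|---|
| $N$, $N^*$ | Numbers of stored and activated rules |
| $Q$ | Selectivity of the gate |
| $e_j$ | Relative error of the system on degree $j$ |
| $h_j$ | Weighted error of the individual rules on degree $j$ |
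| $b_j(\rho)$ | $\Pr\{\mathrm{Bin}(j,1-\rho)\ge2\}$ |

## 3. Lower Bound Analysis

**Theorem 1.** *For each $\rho_0\in(0,1)$ there is a constant $C$ with the following property. If $0\le\rho\le\rho_0$ and $Q(\lambda)\le(1-\rho)^{-L/2}$, then every $f\in L^2(\omega)$ satisfies*

$$\mathcal E(\lambda,f)\ge\sum_{j\ge2}b_j(\rho)^2\|f_j\|^2-CL^{-1/4}\|f\|^2 .$$

Three lemmas are needed. Constants $C$ may change from line to line, but never depend on $L$, $j$ or the gate.

**Lemma 1.** *For each $t_0<1$ there is $C$ such that, for $|t|\le t_0$ and $j\ge2$,*

$$|G_j''(t)|\le C,\qquad|G_j(t)-t^j|+|G_j'(t)-jt^{j-1}|\le CL^{-1/2}.$$

**Proof.** Let $z=t+\mathrm i\xi\sqrt{1-t^2}$. Its first and second partial derivatives in $(t,\xi)$ are bounded, and $1-|z|^2=(1-t^2)(1-\xi^2)$. Also,

$$j|z|^{j-1}\le(1-|z|)^{-1},\qquad j(j-1)|z|^{j-2}\le2(1-|z|)^{-2}.$$

Hence all first and second partial derivatives of $z^j$ are bounded by $C(1-\xi^2)^{-2}$. Integrating from $\xi=0$ gives

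$$|z^j-t^j|+|\partial_tz^j-jt^{j-1}|\le C|\xi|(1-\xi^2)^{-2}.$$

For $L\ge8$, beta integrals give $\mathbb E(1-\xi^2)^{-2}\le2$ and $\mathbb E\,|\xi|(1-\xi^2)^{-2}\le CL^{-1/2}$. Now apply Eqn. (2). ∎

**Lemma 2.** *For each $\rho_0<1$ there is $C$ such that, for $0\le\rho\le\rho_0$, $j\ge2$ and every affine $A:\mathbb R^L\to\mathbb R^{d_j}$,*

$$\omega\big\{x:|\Phi_j(x)-A(x)|^2<b_j(\rho)-CL^{-1/4}\big\}\le(1-\rho)^{L/2}e^{-L^{3/4}}.$$

**Proof.** By enlarging $C$, it suffices to consider large $L$. Put $\beta=L^{3/4}$, and let $B\subset S$ be any measurable set with $\omega(B)>(1-\rho)^{L/2}e^{-\beta}$. It is enough to find a probability measure $\nu$ on $B$ under which the mean of $|\Phi_j-A|^2$ is at least $b_j(\rho)-CL^{-1/4}$.

*Stage 1. Choice of a prototype.* The function

$$Z(c)=\int_Be^{-\beta|x-c|^2}d\omega(x)$$

is positive, continuous and vanishes at infinity. Let $c$ maximise it. Thus $c$ is the prototype with the greatest average Gaussian firing strength on $B$. Let $\nu$ have density $\mathbf 1_B(x)e^{-\beta|x-c|^2}/Z(c)$ with respect to $\omega$. Take $X\sim\nu$ and put $u=X-c$.

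The inequality $Z(c+w/(2\beta))\le Z(c)$ reads

$$\mathbb E\,e^{w\cdot u}\le e^{|w|^2/(4\beta)}\qquad(w\in\mathbb R^L).$$

Consequently $\mathbb Eu=0$, so $|c|\le1$. For $|w|\le1$, it also follows that

$$\mathbb E(w\cdot u)^2\le1/(2\beta),\qquad\mathbb E(w\cdot u)^4\le C/\beta^2.\tag{7}$$

Since $Z(c)\ge Z(0)=e^{-\beta}\omega(B)$, the density of $\nu$ is at most $e^{2\beta}(1-\rho)^{-L/2}$.

*Stage 2. Position of the prototype.* Let $r=|c|^2$. The claim is that

$$r\le\rho+CL^{-1/4}.\tag{8}$$

This is clear if $|c|\le\beta^{-1/2}$. Otherwise put $\tau=|c|-\beta^{-1/2}$. By Eqn. (7) and Chebyshev's inequality, the cap $\{x\cdot c/|c|\ge\tau\}$ has $\nu$-measure at least $1/2$. The density bound and Eqn. (5) then give

$$1\le e^{2\beta}(1-\rho)^{-L/2}(1-\tau^2)^{(L-1)/2}.$$

Hence $\tau^2\le\rho+C\beta/L$. As $r\le\tau^2+2\beta^{-1/2}$, Eqn. (8) follows. For large $L$, therefore, $r\le r_0:=(1+\rho_0)/2$.

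*Stage 3. Error of the best affine fit.* Let $\psi_0,\dots,\psi_L$ be an orthonormal basis of the affine functions in $L^2(\nu)$. Let $X'=c+u'$ be an independent copy of $X$, and put $K=\sum_i\psi_i(X)\psi_i(X')$. By Eqn. (2),

$$\min_A\mathbb E|\Phi_j(X)-A(X)|^2=1-\mathbb E\big[K\,G_j(X\cdot X')\big].\tag{9}$$

The constant function and the coordinates are affine, so Parseval's identity gives

$$\mathbb EK=1,\qquad\mathbb E[K\,X\cdot X']=\mathbb E|X|^2=1,\qquad\mathbb EK^2=L+1.$$

Put $W=X\cdot X'-r=u\cdot X'+c\cdot u'$. Independence and Eqn. (7) give $\mathbb EW^4\le C/\beta^2$. Write

$$G_j(r+W)=G_j(r)+G_j'(r)W+H.$$

Then $|H|\le CW^2$. For $|W|\le(1-r_0)/2$, this is Taylor's theorem together with Lemma 1. For larger $|W|$, it follows from $|G_j|\le1$ and $|G_j'(r)|\le C$. Hence

$$|\mathbb E[KH]|\le C\sqrt{L+1}/\beta\le CL^{-1/4}.$$

Since $\mathbb E[KW]=1-r$, the right side of Eqn. (9) is at least

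$$1-G_j(r)-G_j'(r)(1-r)-CL^{-1/4}.$$

By Lemma 1, this is at least $b_j(r)-CL^{-1/4}$. Eqns. (6) and (8) complete the proof. ∎

**Remark 1.** Stage 3 follows El Karoui's linearisation of inner-product kernels [9]. The idea of regularising a measure by a reweighting of small entropy cost appears in [3,10]. Here the choice $\sqrt L\ll\beta\ll L$ makes the linearisation accurate while leaving the exponential rate unchanged.

**Lemma 3.** *Let $0\le\rho\le\rho_0<1$ and $j\ge2$. For any gate, any affine maps $A_n$ and any numbers $q_n\ge0$,*

$$\sum_n\int\lambda_n|\Phi_j-A_n|^2d\omega\ge b_j(\rho)-CL^{-1/4}-m,$$

*where $C$ depends only on $\rho_0$ and*

$$m=(1-\rho)^{L/2}e^{-L^{3/4}}\sum_nq_n+\sum_n\int\lambda_n\mathbf 1\{\lambda_n>q_n\}\,d\omega .$$

**Proof.** Let $B_n$ be the set in Lemma 2 for $A_n$. Then $\sum_n\int_{B_n}\lambda_n\,d\omega\le m$. The remaining weight is at least $1-m$, and on it the squared error is at least $b_j(\rho)-CL^{-1/4}$, a number not exceeding $1$. ∎

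**Proof of Theorem 1.** Apply Lemma 3 with $A_n=\Pi_n\Phi_j$ and $q_n=\sup\lambda_n$. Then $m\le e^{-L^{3/4}}$, so

$$h_j\ge b_j(\rho)-CL^{-1/4}.\tag{10}$$

Eqns. (3) and (4) finish the proof. ∎

**Remark 2.** The barrier comes from local learning. Consider the $2L$ rules with weights $(1\pm x_i)/(2L)$, for which $Q=2$. The consequents $\pm L(Mx)_i$ reproduce any quadratic form $x^TMx$ exactly. Yet for traceless $M$, Theorem 1 shows that local learning leaves relative error $1-o(1)$ on average over orientations. The constant in the stability bound of [12] must therefore measure the errors of the individual rules. It cannot be replaced by the approximation error of the whole system.

## 4. An Asymptotically Optimal System

In this section $\rho\in(0,1)$ is fixed, and

$$t=\sqrt\rho,\qquad I(\tau)=-\tfrac12\ln(1-\tau^2),\qquad b_j=b_j(\rho).$$

All limits are taken as $L\to\infty$, and all $o(1)$ terms are uniform in $f$.

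### 4.1. System architecture

The prototypes $p_1,\dots,p_N$ are $N$ independent input samples and are never changed. The firing strengths are

$$\mu_n(x)=e^{-|x-p_n|^2/\sigma^2},\qquad\sigma^2=\frac{2(1-\rho)}{L\sqrt\rho}.\tag{11}$$

Fix $\gamma_0\in(0,1)$. As in [12], activate the shortest list of strongest rules whose total firing strength exceeds $\gamma_0\sum_n\mu_n(x)$. Normalising their strengths gives the gate. Let $N^*$ be the length of the list.

### 4.2. Prediction precision

**Theorem 2.** *If $\liminf L^{-1}\ln N>I(t)$, this system satisfies*

$$\mathbb E\|f-Pf\|^2=\sum_{j\ge2}b_j^2\|f_j\|^2+o(1)\|f\|^2 .$$

*Moreover, $L^{-1}\ln(N/N^*)\to I(t)$ in probability for a fresh input.*

The next lemma avoids any analysis of the shapes of the random rule supports. It uses the lower bound itself to identify the fitted consequents. Expectations are over the prototypes and a fresh input $x$.

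**Lemma 4.** *Suppose that $\lambda(x)$ depends only on the numbers $t_n=x\cdot p_n$, and that for all $\delta,\eta>0$,*

$$\mathbb E\sum_n\lambda_n\mathbf 1\{|t_n-t|>\delta\}\to0,\tag{12}$$

$$\mathbb E\sum_n\lambda_n\mathbf 1\{\lambda_n>e^{L(I(t)+\eta)}/N\}\to0.\tag{13}$$

*Then, uniformly in $j\ge2$,*

$$\mathbb Ee_j=b_j^2+(b_j-b_j^2)\,\mathbb E\sum_n\lambda_n^2+o(1).\tag{14}$$

**Proof.** *Stage 1. Reduction to a fixed degree.* Apply Lemma 3 with $q_n=e^{L(I(t)+\eta)}/N$, at the level $\rho'$ given by $1-\rho'=(1-\rho)e^{-2\eta}$. By Eqn. (13), $\mathbb Em\to0$. Letting $\eta\downarrow0$ and using Eqn. (6) gives, uniformly in $j$,

$$\mathbb Eh_j\ge b_j-o(1).\tag{15}$$

By Eqn. (3), both sides of Eqn. (14) lie between $b_j^2-o(1)$ and $1+o(1)$. Since $b_j\uparrow1$, it suffices to treat each fixed $j$.

*Stage 2. Passage to tensors.* Let $\Psi(x)=x^{\otimes j}$, so that $\Psi(x)\cdot\Psi(x')=(x\cdot x')^j$. Expand $\tau^j=\sum_{i\le j}\alpha_iG_i(\tau)$. The $\alpha_i$ are nonnegative because this kernel is positive semidefinite, and setting $\tau=1$ shows that they sum to $1$. By Eqn. (2), the leading coefficient of $G_j$ is $\mathbb E(1+\xi)^j\to1$. Hence $\alpha_j\to1$.

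Both $e(F)$ and $h(F)$ depend linearly on the kernel $F(x)\cdot F(x')$. Thus $e(\Psi)=\sum_i\alpha_ie_i$ and $h(\Psi)=\sum_i\alpha_ih_i$. These differ from $e_j$ and $h_j$ by at most $1-\alpha_j$, so $\Phi_j$ may be replaced by $\Psi$.

*Stage 3. Tangent consequents.* Put $c_n=tp_n$ and $u_n=x-c_n$. Expand $(c_n+u_n)^{\otimes j}$ into $2^j$ terms. Let $T_n(x)$ be the sum of those with at most one factor $u_n$, and let $R_n=\Psi-T_n$. The map $T_n$ is affine.

The product $R_n\cdot R_l$ is a polynomial in $(t_n,t_l,p_n\cdot p_l)$ whose coefficients do not depend on $L$. Two of its values are needed. Write $D=1-\rho$.

If $l=n$ and $t_n=t$, then $|c_n|^2=\rho$, $|u_n|^2=D$ and $c_n\cdot u_n=0$. Hence

$$|R_n|^2=\sum_{i\ge2}\binom jiD^i\rho^{j-i}=b_j.$$

If $t_n=t_l=t$ and $p_n\cdot p_l=\rho$, then

$$c_n\cdot c_l=\rho^2,\qquad c_n\cdot u_l=u_n\cdot c_l=\rho D,\qquad u_n\cdot u_l=D^2.$$

The double sum for $R_n\cdot R_l$ then factorises and equals $b_j^2$.

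Given $x$ and all the $t_n$, the components of the prototypes orthogonal to $x$ have independent uniform directions. For $l\ne n$, the conditional mean square of $p_n\cdot p_l-t_nt_l$ is therefore at most $1/(L-1)$. The weights are fixed by this conditioning, and the polynomial is Lipschitz on $[-1,1]^3$. Eqn. (12) now yields

$$\mathbb E\sum_n\lambda_n|R_n|^2=b_j+o(1),\tag{16}$$

$$\mathbb E\Big|\sum_n\lambda_nR_n\Big|^2=b_j^2+(b_j-b_j^2)\,\mathbb E\sum_n\lambda_n^2+o(1).\tag{17}$$

*Stage 4. Identification of the fitted consequents.* By Pythagoras' theorem,

$$\sum_n\int\lambda_n|\Pi_n\Psi-T_n|^2d\omega=\sum_n\int\lambda_n|R_n|^2d\omega-h(\Psi).$$

By Eqns. (15) and (16), the expectation of this nonnegative quantity tends to zero. By convexity, it bounds $\|\Psi-P\Psi-\sum_n\lambda_nR_n\|^2$. Eqn. (17) therefore implies Eqn. (14). ∎

**Proof of Theorem 2.** The estimates below are standard for the random energy model [8,19]. Put $\kappa=t/(1-t^2)$, so that $\mu_n$ is proportional to $e^{\kappa Lt_n}$. The function $g(\tau)=\kappa\tau-I(\tau)$ is strictly concave and is maximised at $t$. Let $Y=\sum_ne^{\kappa Lt_n}$.

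For small $\delta>0$, the number of $t_n$ in $[t,t+\delta]$ is binomial. Its mean is at least $Ne^{-L(I(t+\delta)+o(1))}$, which tends to infinity. Hence, for every $\eta>0$,

$$Y\ge Ne^{L(g(t)-\eta)}\quad\text{with probability tending to }1.\tag{18}$$

On the other hand,

$$\mathbb E\sum_{n:\,|t_n-t|>\delta}e^{\kappa Lt_n}\le Ne^{L(g_\delta+o(1))},\qquad g_\delta=\sup_{|\tau-t|\ge\delta}g(\tau)<g(t).$$

By Markov's inequality, these rules carry a share of $Y$ that tends to zero in probability. Selection guarantees $\lambda_n\le e^{\kappa Lt_n}/(\gamma_0Y)$, so Eqn. (12) holds.

When Eqn. (18) holds, every remaining rule satisfies

$$\lambda_n\le e^{L(I(t)+\kappa\delta+\eta)}/(\gamma_0N).$$

As $\delta$ and $\eta$ are arbitrary, Eqn. (13) follows. With the assumption on $N$, it gives $\mathbb E\sum_n\lambda_n^2\to0$. Lemma 4 and Eqn. (4) prove the error formula.

Eqn. (13) also gives $N^*\ge\frac12Ne^{-L(I(t)+\eta)}$ with probability tending to $1$. Conversely, for $0<\delta<t$, the rules with $t_n\ge t-\delta$ carry more than the share $\gamma_0$ with probability tending to $1$. They then include every activated rule. By Eqn. (5), their expected number is at most $Ne^{-(L-1)I(t-\delta)}$. Markov's inequality completes the proof. ∎

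**Corollary 1.** *If $N^{-2/L}\to D\in(0,1]$, then the infimum over all gates with $N$ rules satisfies*

$$\inf_\lambda\mathcal E(\lambda,f)=\sum_{j\ge2}\Pr\{\mathrm{Bin}(j,D)\ge2\}^2\,\|f_j\|^2+o(1)\|f\|^2 .$$

**Proof.** The lower bound follows from Theorem 1, $Q\le N$ and Eqn. (6). For $D<1$, apply Theorem 2 with $\rho<1-D$, and then let $\rho\uparrow1-D$. For $D=1$, use a single rule. ∎

**Remark 3.** In Theorem 2, the limiting error is determined by the exponential rate of the selection ratio $N/N^*$. Storing more rules at the same radius does not reduce it.

### 4.3. Number of activated rules

**Theorem 3.** *Fix $s\ge1$ and let $N=\lfloor(1-\rho)^{-L/2}\rfloor$. Put $b_{j,s}=b_j(1-(1-\rho)^s)$. Every gate with $N$ rules that activates at most $s$ rules per input satisfies*

$$\mathcal E(\lambda,f)\ge\sum_{j\ge2}\Big[b_j^2+(1-b_j)^2\frac{b_{j,s}}{1-b_{j,s}}\Big]\|f_j\|^2-o(1)\|f\|^2,\tag{19}$$

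*uniformly over such gates. Giving equal weights to the $s$ nearest of $N$ sampled prototypes achieves*

$$\mathbb E\|f-Pf\|^2=\sum_{j\ge2}\Big[b_j^2+\frac{b_j-b_j^2}{s}\Big]\|f_j\|^2+o(1)\|f\|^2.\tag{20}$$

**Proof.** For Eqn. (20), use the covering estimates for random caps, as in [17]. The expected number of $t_n$ above $t+\delta$ tends to zero. The number above $t-\delta$ is binomial with mean tending to infinity. Hence Eqn. (12) holds. Eqn. (13) holds because its threshold is at least $1$. Lemma 4 now applies with $\sum_n\lambda_n^2=1/s$.

For Eqn. (19), fix $j$ and put $\theta=1-b_j$ and $\theta_s=1-b_{j,s}$, so that $\theta_s\ge\theta>0$. By Eqn. (10),

$$w:=\langle\Phi_j,P\Phi_j\rangle=1-h_j\le\theta+o(1).$$

Apply Maurey's sampling argument [15]. At each $x$, draw $L$ rule indices independently from $\lambda(x)$ and average the corresponding maps $\Pi_n\Phi_j$. The resulting multiset contains at most $s$ distinct indices, so there are at most $N^s(L+1)^s$ possible outcomes.

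Regard each outcome as a composite rule, weighted by its probability at $x$. For $\alpha\ge1$, give it $\alpha$ times the averaged affine map as its consequent. Lemma 3 applies at level $1-(1-\rho)^s$ with all $q_n=1$, and $m\le(L+1)^se^{-L^{3/4}}$. The weighted error of the composite rules is therefore at least $1-\theta_s-o(1)$.

The sampled average has mean $P\Phi_j$. Its integrated variance is at most $1/L$, because $\sum_n\int\lambda_n|\Pi_n\Phi_j|^2d\omega\le1$. Consequently,

$$1-\theta_s-o(1)\le1-2\alpha w+\alpha^2\big(\|P\Phi_j\|^2+1/L\big).$$

Dividing by $\alpha^2$ and rearranging gives

$$e_j=1-2w+\|P\Phi_j\|^2\ge1-2(1-1/\alpha)\theta-\theta_s/\alpha^2-o(1),$$

uniformly in $j$ and $\alpha\ge1$. The choice $\alpha=\theta_s/\theta$ yields $e_j\ge1-2\theta+\theta^2/\theta_s-o(1)$. This is the coefficient in Eqn. (19). ∎

**Remark 4.** For $s=1$, both coefficients equal $b_j$. For every finite $s$, the lower coefficient exceeds $b_j^2$, and the upper one exceeds it by at most $1/(4s)$. The trade-off between individual and joint accuracy resembles that of multiple-description coding [14].

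Table 2 specialises the results to $j=2$. As $D\uparrow1$, the two bounds for $s$ rules agree to first order. In this limit, the best system with $s$ activated rules obtains exactly the fraction $1-1/(2s)$ of the attainable improvement over linear regression.

**Table 2.** Optimal limiting relative error on harmonic quadratics, with $N=\lfloor D^{-L/2}\rfloor$ and $0<D<1$.

| Activated rules | Lower bound | Upper bound |
|---|---|---|
| One | $D^2$ | $D^2$ |
| At most $s$ | $D^4+\dfrac{D^2(1-D^2)}{1+D^{-2}+\dots+D^{-2(s-1)}}$ | $D^4+\dfrac{D^2(1-D^2)}{s}$ |
| Unrestricted | $D^4$ | $D^4$ |

## 5. Implications for SAFL

SAFL uses the squared radius $\sigma_n^2=(V+V_n)/2$. Here $V=1-|\upsilon|^2$ is the variance of the inputs seen so far, $\upsilon$ is their mean, and $V_n$ is the variance of the cluster of rule $n$. A sample creates a rule when all firing strengths are below $e^{-1}$, and otherwise joins the cluster of the strongest rule.

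A rule is removed when its mean firing strength since creation falls below $M_0$. The creating sample contributes $1$ to this mean, and Eqn. (19) of [12] is read as a running mean. The recommended range is $M_0\in[0.03,0.10]$.

**Theorem 4.** *Run SAFL on the stream of Section 2, with fixed $\gamma_0\in(0,1)$.*

*(a) Let $M_0\in[0.03,0.10]$ and $\ln k=o(L)$. Then*

$$\mathbb E(y_{k+1}-\hat y_{k+1})^2\ge v+(1-o(1))\sum_{j\ge2}\|f_j\|^2 .$$

*This remains true if RLS is replaced by any other method of learning the consequents from past data.*

*(b) For any $M_0$, freeze the prototypes and radii at any time when $|\upsilon|^2\le1/2$. Whatever the number of rules, the resulting gate satisfies*

$$\mathcal E(\lambda,f)\ge\sum_{j\ge2}\|f_j\|^2-CL^{-1/4}\|f\|^2,$$

*where $C$ depends only on $\gamma_0$.*

**Proof.** (a) Let $\mathcal A$ be the event that any two of the first $k$ inputs have inner product at most $1/40$. By Eqn. (5) and a union bound, $\Pr(\mathcal A)\to1$.

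On $\mathcal A$, every cluster remains a singleton. Indeed, while this holds, $\sigma_n^2\le1/2$, so a new sample has all firing strengths at most $e^{-3.9}$ and creates its own rule. A rule that has seen $a$ samples, including its prototype, then has mean firing strength at most $e^{-3.9}+(1-e^{-3.9})/a$. This is below $0.03$ for $a\ge101$, so at most $100$ rules survive.

As a function of the next input, the prediction lies in the span $\mathcal V$ of the components of the maps $\lambda_n(x)\bar x$. On $\mathcal A$, this space has dimension at most $100(L+1)$. It depends only on past inputs and transforms equivariantly under rotations.

The quadratic form $f\mapsto\mathbb E[\mathbf 1_{\mathcal A}\operatorname{dist}(f,\mathcal V)^2]$ is therefore rotation-invariant. Averaging over an orthonormal basis shows that its weight on each degree $j\ge2$ is at least

$$\Pr(\mathcal A)\big(1-100(L+1)/d_j\big)\ge\Pr(\mathcal A)\big(1-200/(L-1)\big).$$

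This proves (a).

(b) Here $\sigma_n^2\ge1/4$, so $e^{-16}\le\mu_n\le1$ on $S$. Hence $\lambda_n\le e^{16}/(\gamma_0N)$ and $Q\le e^{16}/\gamma_0$. Apply Theorem 1 with $\rho=1-Q^{-2/L}=O(1/L)$, and use Eqn. (6). ∎

**Remark 5.** Changing the radius does not by itself give the selection ratio of Theorem 2, because pruning caps that ratio on every stream. Let $M_0\le1$. Let $N_i$, $N_i^*$ and $Z_i$ be the number of rules, the number of activated rules and the total firing strength after pruning at time $i$. Applying the survival test to each rule at its last time in the rule base gives $\sum_iZ_i\ge M_0\sum_iN_i$. Also $N_i^*\ge\gamma_0Z_i$, since $\mu_n\le1$. Hence

$$\sum_iN_i^*\ge\gamma_0M_0\sum_iN_i.$$

At the default values $\gamma_0=0.5$ and $M_0=0.05$, selection reduces the number of rule updates by a factor of at most $40$.

## 6. Conclusion

This paper has determined the optimal orientation-averaged error of locally trained first-order fuzzy systems with fixed antecedents and uniform spherical inputs, as the dimension tends to infinity. Removing a fixed fraction of the nonlinear error requires exponentially many rules, even for quadratic targets. Given that many rules, SAFL's inference scheme is asymptotically optimal with the radius in Eqn. (11) and without pruning. In this setting, faster RLS updates alone cannot overcome the high-dimensional limitation of SAFL.

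Three questions remain. First, the bounds of Theorem 3 do not coincide at fixed $\rho$ when $2\le s<\infty$. Second, Theorems 1–3 concern the infinite-stream limit in Eqn. (1), and the stream length needed to approach it has not been determined. Third, the matching constants rely on rotational symmetry, and their counterparts for other input distributions have not been derived.

## References

[1] P. Angelov, D. Filev, An approach to online identification of Takagi–Sugeno fuzzy models, IEEE Trans. Syst. Man Cybern. B 34 (2004) 484–498.

[2] K. Atkinson, W. Han, Spherical Harmonics and Approximations on the Unit Sphere: An Introduction, Springer, 2012.

[3] B. Barak, P. Kothari, D. Steurer, Quantum entanglement, sum of squares, and the log rank conjecture, in: ACM Symposium on Theory of Computing, 2017.

[4] Y. Bengio, O. Delalleau, N. Le Roux, The curse of highly variable functions for local kernel machines, in: Advances in Neural Information Processing Systems 18, 2005.

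[5] E. Boix-Adsera, P. Rigollet, The power of fine-grained experts: granularity boosts expressivity in mixture of experts, arXiv:2505.06839, 2025.

[6] E. Choi, P. Hall, On bias reduction in local linear smoothing, Biometrika 85 (1998) 333–345.

[7] Y. Cui, D. Wu, Y. Xu, Curse of dimensionality for TSK fuzzy neural networks: explanation and solutions, arXiv:2102.04271, 2021.

[8] B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24 (1981) 2613–2626.

[9] N. El Karoui, The spectrum of kernel random matrices, Ann. Statist. 38 (2010) 1–50.

[10] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Relat. Fields 176 (2020) 737–755.

[11] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari, Linearized two-layers neural networks in high dimension, Ann. Statist. 49 (2021) 1029–1054.

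[12] X. Gu, Q. Shen, A self-adaptive fuzzy learning system for streaming data prediction, Inf. Sci. 579 (2021) 623–647.

[13] H. He, L.-S. Huang, Double-smoothing for bias reduction in local linear regression, J. Statist. Plann. Inference 139 (2009) 1056–1072.

[14] L. Ozarow, On a source-coding problem with two channels and three receivers, Bell Syst. Tech. J. 59 (1980) 1909–1921.

[15] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[16] H. Rong, P. Angelov, X. Gu, J. Bai, Stability of evolving fuzzy systems based on data clouds, IEEE Trans. Fuzzy Syst. 26 (2018) 2774–2784.

[17] A. Wyner, Random packings and coverings of the unit n-sphere, Bell Syst. Tech. J. 46 (1967) 2111–2118.

[18] J. Yen, L. Wang, C. Gillespie, Improving the interpretability of TSK fuzzy models by combining global learning and local learning, IEEE Trans. Fuzzy Syst. 6 (1998) 530–537.

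[19] J. Zavatone-Veth, C. Pehlevan, Nadaraya–Watson kernel smoothing as a random energy model, arXiv:2408.03769, 2024.
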